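# The best radius for the sphere-constrained Lasso in sparse classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $\ell_1$-constrained least squares on a Euclidean sphere of radius $k$, for binary labels from a single index model with Gaussian features. For effective sparsity $1\ll s\ll p$ and every $k$, we find the sharp sample size at which this nonconvex estimator becomes informative, and the sharp sample size for each target accuracy. Let $\lambda$ be the covariance between label and index. The best threshold over all radii is $s\log(p/s)/(1-\sqrt{1-\lambda^2})$, strictly below the threshold $2s\log(p/s)/\lambda^2$ of the vanilla Lasso. It can be attained without knowing the link, and no penalty built from the $\ell_1$ and $\ell_2$ norms and increasing in the former improves it. Below the threshold, the estimator can put almost all of its Euclidean length on $o(s)$ features.

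## 1 Introduction

A linear classifier depends on its coefficient vector only through the direction of that vector. In the single index model
$$E(y\mid x)=F(x^T\beta^*)$$
with unknown $F$, the length of $\beta^*$ is not even identifiable. It is therefore natural to fit such a classifier on a sphere.

Liu and Jia (2015) do this in their analysis of the vanilla Lasso. They add a constraint $\|\beta\|_2=k$ to $\ell_1$-constrained least squares and use two radii. One is $k=1$, the length of the normalized signal. The other is near $k=\lambda$, the length of the population least squares coefficient. They argue that both give nearly the same direction in large samples. For them the sphere is a proof device. We treat it as an estimator and ask **which radius is best, and whether any radius beats the vanilla Lasso**.

For the vanilla Lasso with a nonlinear link, Plan and Vershynin (2016) gave error bounds, Thrampoulidis, Abbasi and Hassibi (2015) gave exact asymptotics using convexity, and Neykov, Liu and Cai (2016) studied support recovery. For nonconvex programs built from the $\ell_1$ and $\ell_2$ norms, the guarantees we know are sufficient conditions without sharp constants, such as those of Xu et al. (2021). The closest exact result is by Vilucchio et al. (2025). They allow spherical constraints, but take $n$ proportional to $p$ and assume a replicon stability condition. All-or-nothing transitions are known for search over discrete sparse vectors (Gamarnik and Zadik, 2017; Niles-Weed and Zadik, 2021).

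We solve the sphere-constrained problem when $n\asymp s\log(p/s)$, for every effectively sparse signal and with no stability assumption. The best radius for the recovery threshold is neither $1$ nor $\lambda$.

Section 2 states the results and Section 3 proves them. Section 4 evaluates the thresholds for three links, and Section 5 concludes.

## 2 Sphere-constrained Lasso for single index models

Let $(x_i,y_i)\in\mathbb R^p\times\{-1,1\}$, $i\le n$, be i.i.d., with $x_i\sim N(0,I_p)$ and $E(y_i\mid x_i)=F(x_i^T\beta^*)$. The link $F$ is fixed. For a standard Gaussian $Z$, assume $\lambda=E[F(Z)Z]>0$, and put $\sigma=\sqrt{1-\lambda^2}$. Note that $\lambda\le\sqrt{2/\pi}$. All limits are taken with
$$s\to\infty,\qquad p/s\to\infty,\qquad \frac{2s\log(p/s)}{n}\to\gamma^2,\quad 0<\gamma<\infty .$$
Thus a smaller $\gamma$ means more data. The signal is any deterministic sequence in
$$K=\{\beta:\|\beta\|_2=1,\ \|\beta\|_1\le\sqrt s\}.$$
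We call it *flat* if it has exactly $s$ nonzero entries, each equal to $\pm s^{-1/2}$.

For $R\ge k>0$, let
$$\hat\beta(R,k)\in\arg\min_\beta\|y-X\beta\|_2\quad\text{s.t. }\|\beta\|_1\le R,\ \|\beta\|_2=k. \tag{2.1}$$
Among the minimizers we take one of least $\ell_1$ norm. Our statements hold for every such choice. The vanilla Lasso $\tilde\beta(R)$ is defined in the same way, without the constraint $\|\beta\|_2=k$.

The *overlap* of $\beta\neq0$ is $\langle\beta,\beta^*\rangle/\|\beta\|_2$, and $\hat m=\hat m(R,k)$ is the overlap of $\hat\beta(R,k)$. A classifier with overlap zero errs with probability $1/2$. Convergence and $o(1)$ are meant in probability. Define
$$\psi_k(m)=\sqrt{1+k^2-2k\lambda m},\qquad 
\gamma_k=\frac{\psi_k(0)-\psi_k(1)}{k}=\frac{2\lambda}{\sqrt{1+k^2}+\sqrt{1+k^2-2k\lambda}} .$$

**Theorem 1.** *Fix $k>0$. The following hold uniformly in $R\ge k\sqrt s$.*

*(a) If $\gamma<\gamma_k$, then $\hat m\ge1-\gamma/\gamma_k-o(1)$ for every $\beta^*\in K$, and $\hat m\to1$ for flat $\beta^*$.*

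*(b) If $\gamma>\gamma_k$ and $\beta^*$ is flat, then $\hat m\to0$. Moreover, there is a random set $J$ of $o(s)$ coordinates such that*
$$\|\hat\beta_J\|_2/\|\hat\beta\|_2\to1,\qquad \|\hat\beta_J\|_1/\|\hat\beta\|_1\to0 .$$

So the threshold at radius $k$ is $n=2\gamma_k^{-2}s\log(p/s)$, however generous the $\ell_1$ budget is.

**Theorem 2.** *The unique maximizer of $\gamma_k$ is $k_*=\lambda/(1+\sigma)$, and the maximum is $\gamma_*=\sqrt{2(1-\sigma)}>\lambda$.*

*(a) If $\gamma<\gamma_*$, then the radius*
$$k_n=\sqrt{\frac{s\log(p/s)}{2n-s\log(p/s)}},$$
*which does not involve $F$, has a limit $k$ with $\gamma<\gamma_k$. The conclusions of Theorem 1(a) hold for $\hat\beta(R,k_n)$, $R\ge k_n\sqrt s$.*

*(b) If $\gamma>\gamma_*$ and $\beta^*$ is flat, then $\sup_{R\ge k>0}|\hat m(R,k)|\to0$.*

*(c) Let $\beta^*$ be flat. If $\gamma<\lambda$, the overlap of $\tilde\beta(R)$ tends to $1$ uniformly in $R\ge\sqrt s$. If $\gamma>\lambda$, it tends to $0$ uniformly in $R>0$.*

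The next result gives the sample size needed for any prescribed angle between estimate and signal. For $0<\theta\le\pi/2$, put
$$\Gamma_k(\theta)=\max_{0\le\varphi\le\theta}\frac{2\lambda\sin\theta\,\{\sin\theta-\cos\theta\tan(\varphi/2)\}}{\psi_k(\cos\theta)+\psi_k(\cos(\theta-\varphi))}.$$
This function is continuous and positive, and $\Gamma_k(\pi/2)=\gamma_k$.

**Theorem 3.** *Fix $k>0$ and $\theta_0\in(0,\pi/2)$, and let $\Gamma=\min_{[\theta_0,\pi/2]}\Gamma_k$. The following hold uniformly in $R\ge k\sqrt s$. If $\gamma<\Gamma$, then $\arccos\hat m\le\theta_0+o(1)$ for every $\beta^*\in K$. If $\gamma>\Gamma$, there is $\beta^*\in K$ for which $\arccos\hat m$ converges to a limit that is at least $\theta_0$.*

**Remark 1.** Solving $\gamma_k>\lambda$ shows that the sphere beats the vanilla threshold exactly when $0<k<4\lambda/(4-\lambda^2)$. This range always contains $k=\lambda$ and never contains $k=1$. If $\gamma_1<\gamma<\gamma_\lambda$ and the signal is flat, these two radii give asymptotically orthogonal directions.

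**Remark 2.** As $\theta\to0$, we have $\Gamma_k(\theta)\sim\lambda\theta^2/\psi_k(1)$. Guaranteeing a small error $\delta$ over $K$ therefore takes
$$n\sim \frac{2(1+k^2-2k\lambda)}{\lambda^2\delta^4}\,s\log(p/s).$$
In this high-accuracy limit $k=\lambda$ becomes best, and $k=1$ costs an extra factor $2/(1+\lambda)$. It also follows that Theorem 2 of Liu and Jia, which has $\delta^{-2}$, cannot hold as stated. That exponent corresponds to squared error, as in Plan and Vershynin (2013).

**Remark 3.** Consider any criterion that depends only on $\|y-X\beta\|_2$, $\|\beta\|_1$ and $\|\beta\|_2$, and is strictly increasing in the first two. Each of its nonzero global minimizers solves (2.1) for its own $R$ and $k$. So Theorem 2(b) also covers the elastic net and the $\ell_1-\ell_2$ and $\ell_1/\ell_2$ penalties, even with oracle tuning. Part (c) is included as a benchmark. Its constant is the one suggested by Wainwright (2009).

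## 3 Proofs

Write $\|\cdot\|$ for the Euclidean norm, and set
$$t=\sqrt{2\log(p/s)},\qquad \tau=\gamma/\sqrt s,\qquad A=X/\sqrt n,\qquad \bar y=y/\sqrt n .$$
Then $t\to\infty$, $\tau\sim t/\sqrt n$, $n\asymp st^2$, $\log p=o(n)$ and $\|\bar y\|=1$. Let
$$L(\beta)=\|\bar y-A\beta\|,\qquad Q(\beta)=L(\beta)+\tau\|\beta\|_1 .$$

Let $S=\{j:|\beta^*_j|\ge1/(t\sqrt s)\}$. For a flat signal this is the support. In general $|S|\le st=o(n)$, and
$$|\langle u_{S^c},\beta^*\rangle|\le\frac{\|u\|_1}{t\sqrt s},\qquad \|\beta^*_{S^c}\|^2\le\frac1t. \tag{3.1}$$
Fix $j_0\notin S$ and put $S'=S\cup\{j_0\}$. Then
$$\|A_{S'}^TA_{S'}-I\|_{\rm op}\to0,\qquad \|A_{S'}^T\bar y-\lambda\beta^*_{S'}\|\to0. \tag{3.2}$$
The first limit is the standard singular value bound for Gaussian matrices. The second quantity has mean square at most $|S'|/n$, because $E(y_ix_i)=\lambda\beta^*$.

The main results follow from four statements. The first says that any residual can be fitted at a known $\ell_1$ price and with negligible Euclidean length.

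**Theorem 4.** *With probability tending to one, every $z\in\mathbb R^n$ equals $Ad$ for some $d$ supported on $S^c$ with*
$$\tau\|d\|_1\le(1+o(1))\|z\|,\qquad \|d\|\le o(1)\|z\|,$$
*where the $o(1)$ terms do not depend on $z$.*

For a vector $w$ with sorted absolute entries $b_1\ge b_2\ge\cdots$, define $\Delta(w)=\sum_{l\le l'}b_lb_{l'}^2$.

**Theorem 5.** *Fix $C\ge1$ and let $\kappa=1/(26C^2)$. Uniformly over $0\le c\le C$, $\|u\|\le C$ and $\|u\|_1\le C\sqrt s$,*
$$\|c\bar y-Au\|+\tau\|u_{S^c}\|_1\ge\sqrt{c^2+\|u\|^2-2c\lambda\langle u,\beta^*\rangle}+\kappa\tau\Delta(u_{S^c})-o(1).$$

These two results reduce (2.1) to a deterministic problem over the unit *ball*. Let
$$\Phi(v)=\psi_k(\langle v,\beta^*\rangle)+k\tau\|v\|_1,\qquad \Phi^*=\min\{\Phi(v):\|v\|\le1,\ k\|v\|_1\le R\}.$$

**Theorem 6.** *Fix $\varepsilon_0>0$ and write $\hat u=\hat\beta/k$. Uniformly over $k\ge\varepsilon_0$ and $R\ge\varepsilon_0k\sqrt s$,*
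$$\Phi(\hat u_S)=\Phi^*+k\,o(1),\qquad \langle\hat u_S,\beta^*\rangle=\hat m+o(1),$$
$$\tau\|\hat\beta\|_1=\min(\Phi^*,\tau R)+k\,o(1),\qquad \Delta(\hat u_{S^c})=o(\sqrt s).$$

Radii near zero need a separate argument.

**Theorem 7.** *Let $\beta^*$ be flat and $\gamma>\lambda$. For each $\varepsilon\in(0,1)$ there is $k_0>0$ such that, with probability tending to one, $|\hat m(R,k)|\le\varepsilon$ for all $k\le k_0$ and $R\ge k$.*

Theorem 4 is a sharp-constant form of the $\ell_1$ quotient property (Wojtaszczyk, 2010). Using irrelevant features to absorb a residual is familiar from work on interpolation (Zhou, Sutherland and Srebro, 2020; Wang, Donhauser and Yang, 2022). Without $\Delta$, Theorem 5 is the bound given by the comparison inequality of Gordon (1985). The additional term is what forces condensation. Chatterjee (2017) found an analogous localization for the uniform law on the intersection of a simplex and a sphere.

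We first deduce Theorems 1–3.

**Proof of Theorem 1.** Since $\psi_k$ is concave and decreasing,
$$\psi_k(m)\ge\psi_k(0)-k\gamma_km_+\qquad(|m|\le1). \tag{3.3}$$
Also $\Phi^*\le\Phi(\beta^*)\le\psi_k(0)-k(\gamma_k-\gamma)$. If $\gamma<\gamma_k$, Theorem 6 and (3.3) give $\hat m\ge1-\gamma/\gamma_k-o(1)$.

For a flat signal, $m=\langle v,\beta^*\rangle$ satisfies $|m|\le\|v\|_1/\sqrt s$. Hence $\Phi(v)\ge\psi_k(0)-k(\gamma_k-\gamma)m_+$, which gives $\hat m\to1$ when $\gamma<\gamma_k$. The same facts give
$$\Phi(v)\ge\Phi(0)+k(\gamma-\gamma_k)\|v\|_1/\sqrt s. \tag{3.4}$$
So if $\gamma>\gamma_k$, then $\|\hat u_S\|_1=o(\sqrt s)$ and $\hat m\to0$. In this case $\Phi^*=\psi_k(0)$, and Theorem 6 shows that $\|\hat u\|_1\asymp\sqrt s$.

To find $J$, fix $\varepsilon>0$ and let $i=\lceil\varepsilon s\rceil$. Let $b_l$ be the sorted absolute entries of $w=\hat u_{S^c}$, and put $T=\sum_{l>i}b_l^2$. Then $T\le b_i\|w\|_1$ and $\Delta(w)\ge ib_iT$, so
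$$T^2\le\|w\|_1\Delta(w)/i=o(1).$$
The squared norm of $\hat u_S$ outside its $i$ largest entries is at most $\|\hat u_S\|_1^2/i=o(1)$. Letting $\varepsilon\to0$ slowly gives $|J|=o(s)$ with $\|\hat u_J\|\to1$. Finally, $\|\hat u_J\|_1\le\sqrt{|J|}=o(\sqrt s)$. ∎

**Proof of Theorem 2.** The triangle inequality in the plane gives
$$\psi_k(0)+\psi_k(1)=\|(k,1)\|+\|(\lambda-k,\sigma)\|\ge\|(\lambda,1+\sigma)\|=\sqrt{2(1+\sigma)},$$
with equality only at $k=k_*$. Hence $\max_k\gamma_k^2=2\lambda^2/(1+\sigma)=2(1-\sigma)>\lambda^2$.

(a) We have $k_n\to k=\gamma/\sqrt{4-\gamma^2}$, and $\psi_k(0)-k\gamma=(2-\gamma^2)/\sqrt{4-\gamma^2}>0$. Squaring $\psi_k(1)<\psi_k(0)-k\gamma$ shows that $\gamma<\gamma_k$ is equivalent to $\lambda>\gamma\sqrt{1-\gamma^2/4}$. This says $\sigma<1-\gamma^2/2$, that is, $\gamma<\gamma_*$. The proof of Theorem 1(a) applies to $k_n$ because Theorem 6 is uniform in the radius.

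(b) Fix $\varepsilon\in(0,1)$. Theorem 7 handles $k\le k_0$. If $R<\varepsilon k\sqrt s$, then $|\hat m|\le\|\hat u\|_1/\sqrt s<\varepsilon$. For all remaining pairs, Theorem 6 and (3.4) give $\hat m\to0$ uniformly, since $\gamma-\gamma_k\ge\gamma-\gamma_*>0$.

(c) Let $f(c,r)=\sqrt{\sigma^2+(c-\lambda)^2+r^2}+\gamma|c|$. This function is strictly convex and coercive. Its minimizer is $(c_0,0)$, where $c_0=0$ if $\gamma>\lambda$, and $0<c_0<\lambda$ if $\gamma<\lambda$. In both cases $c_0\beta^*$ is feasible for the budgets in question, and $Q(c_0\beta^*)=f(c_0,0)+o(1)$ by (3.2).

Apply Theorem 4 to the residual of $c_0\beta^*$. Move along the resulting $d$ until the residual vanishes or the $\ell_1$ norm reaches $R$. This increases $Q$ by at most $o(1)$. Comparison with the endpoint, using the tie-breaking rule if its residual is zero, gives
$$Q(\tilde\beta)\le f(c_0,0)+o(1)\le1+o(1).$$
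Let $\tilde c=\langle\tilde\beta,\beta^*\rangle$, $\tilde r=\|\tilde\beta-\tilde c\beta^*\|$ and $M=\max(1,\|\tilde\beta\|)$. Theorem 5 with $c=1/M$ and $u=\tilde\beta/M$ gives $Q(\tilde\beta)\ge f(\tilde c,\tilde r)-M\,o(1)$. Since $f(\tilde c,\tilde r)\ge\|\tilde\beta\|-1$, the quantity $M$ is bounded. Hence $(\tilde c,\tilde r)\to(c_0,0)$ uniformly in $R$.

This settles $\gamma<\lambda$. If $\gamma>\lambda$, then $\sup_R\|\tilde\beta(R)\|\to0$. Almost surely $\tilde\beta(R)\ne0$, and it solves (2.1) with $k=\|\tilde\beta(R)\|$. So Theorem 7 applies. ∎

**Proof of Theorem 3.** Rationalizing the difference of square roots gives
$$\Gamma_k(\theta)=\sup_{0<\varphi\le\theta}\frac{\sin\theta}{k\sin\varphi}\{\psi_k(\cos\theta)-\psi_k(\cos(\theta-\varphi))\}. \tag{3.5}$$
For $R\ge k\sqrt s$ the $\ell_1$ constraint in $\Phi^*$ is redundant, because $\beta^*$ beats every $v$ with $\|v\|_1>\sqrt s$.

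Let $\gamma<\Gamma$. Put $v=\hat u_S$ and $\theta=\arccos\langle v,\beta^*\rangle$. Since $\Gamma\le\gamma_k$, Theorem 1(a) gives $\theta<\pi/2$ with probability tending to one. Suppose $\theta\ge\theta_0$. For $0\le\varphi\le\theta$, the vector
$$v_\varphi=\{\sin(\theta-\varphi)\,v+\sin\varphi\,\beta^*\}/\sin\theta$$
satisfies
$$\|v_\varphi\|\le1,\qquad \langle v_\varphi,\beta^*\rangle=\cos(\theta-\varphi),\qquad \|v_\varphi\|_1\le\|v\|_1+\sqrt s\,\frac{\sin\varphi}{\sin\theta}.$$
Therefore
$$\Phi(v)-\Phi^*\ge\max_{0\le\varphi\le\theta}\Big\{\psi_k(\cos\theta)-\psi_k(\cos(\theta-\varphi))-k\gamma\frac{\sin\varphi}{\sin\theta}\Big\}.$$
The right side is continuous in $\theta$, and positive on $[\theta_0,\pi/2]$ by (3.5). Theorem 6 now shows that $P(\theta\ge\theta_0)\to0$.

Let $\gamma>\Gamma$, and choose $\theta\in[\theta_0,\pi/2]$ with $\Gamma_k(\theta)<\gamma$. Let $h$ be a unit vector with $h_1=0$ and $\lfloor(\sqrt s-1)^2/\sin^2\theta\rfloor$ equal positive entries, the rest being zero. Then $\beta^*=\cos\theta\,e_1+\sin\theta\,h$ lies in $K$, and
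$$\Phi^*\le\Phi(e_1)=\psi_k(\cos\theta)+o(1).$$
By Theorem 6, $\hat m\ge\cos\theta-o(1)$.

Conversely, let $\|v\|\le1$ and $\langle v,\beta^*\rangle=\cos(\theta-\varphi)$ with $0\le\varphi\le\theta$. Since $\langle v,\beta^*\rangle\le\cos(\theta-\arcsin\langle v,h\rangle)$, we have $\langle v,h\rangle\ge\sin\varphi$. Thus $\tau\|v\|_1\ge\gamma\sin\varphi/\sin\theta-o(1)$, and (3.5) gives
$$\Phi(v)\ge\psi_k(\cos\theta)+k(\gamma-\Gamma_k(\theta))\frac{\sin\varphi}{\sin\theta}-o(1).$$
Hence $\hat m\to\cos\theta$. ∎

### 3.1 Proof of Theorem 4

Fix $\varepsilon\in(0,1/4)$. For $J\subset S^c$ with $|J|=n$, let $\bar X_J\sim N(0,I_n/n)$ be the average of the columns in $J$. There are at most $(ep/n)^n\le e^{nt^2/2}$ such sets. Since $P(\|\bar X_J\|>1+r)\le e^{-nr^2/2}$, all of them satisfy $\|\bar X_J\|\le2t$ with probability tending to one.

For a fixed unit vector $\nu$, the number of $j\notin S$ with $\langle\nu,X_j\rangle\ge(1-\varepsilon)t$ is binomial. Its mean $\mu$ is eventually at least $se^{\varepsilon t^2/2}\gg n$, so the number is below $n$ with probability at most $e^{-\mu/8}$. A union bound over an $\varepsilon$-net of size $(3/\varepsilon)^n$ gives, with probability tending to one,
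$$\max_J\langle\nu,\bar X_J\rangle\ge(1-3\varepsilon)t\qquad\text{for every unit }\nu .$$

So the convex hull of the $\bar X_J$ contains the ball of radius $(1-3\varepsilon)t$. For unit $z$ we can then write $(1-3\varepsilon)tz=Xd_0$, where $d_0$ is supported on $S^c$, $\|d_0\|_1=1$ and $\|d_0\|\le n^{-1/2}$. Take $d=\sqrt n\,d_0/((1-3\varepsilon)t)$, and let $\varepsilon\to0$ slowly. ∎

### 3.2 Proof of Theorem 5

We reveal the columns in decreasing order of coefficient size and control all partial sums at once. This follows the first moment bound for the generalized random energy model of Derrida (1985).

*Step 1: decoupling.* Let $g=A\beta^*$, and let $g'\sim N(0,I_n/n)$ be independent of the data. The matrix $G=A+(g'-g)\beta^{*T}$ has i.i.d. $N(0,1/n)$ entries and is independent of $(g,y)$. Let $V$ be the span of $y$, $g$ and the columns $G_j$, $j\in S$. It has dimension at most $st+2$ and is independent of $G_{S^c}$.

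Write $v=u_S$ and $w=u_{S^c}$. By (3.1), $\|Aw-Gw\|=o(1)$, and $g'=G\beta^*$ is within $o(1)$ of $G\beta^*_S\in V$. Hence $c\bar y-Av$ is within $o(1)$ of $V$. By (3.1) and (3.2), its squared norm is $c^2+\|v\|^2-2c\lambda\langle u,\beta^*\rangle+o(1)$. So it suffices to prove, uniformly over these $w$ and over $z\in V$ with $\|z\|\le3C$, that
$$\|z-Gw\|\ge q-\tau\|w\|_1+\kappa\tau\Delta(w)-o(1),\qquad q=\sqrt{\|z\|^2+\|w\|^2}. \tag{3.6}$$
We condition on $V$. Since $\log p=o(n)$, we have $\|G_j\|=1+o(1)$ uniformly in $j\notin S$.

*Step 2: discretization.* We use Maurey's random rounding. Round each $w_j$, independently and without bias, to an adjacent multiple of $1/(t\sqrt s)$, and call the result $\tilde w$. The variances sum to at most $\|w\|_1/(t\sqrt s)\le C/t$. Hence some outcome satisfies
$$\|\tilde w-w\|^2+\|G(\tilde w-w)\|^2+(\|\tilde w\|_1-\|w\|_1)^2=O(1/t).$$
The function $\Delta$ is continuous and piecewise polynomial, with
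$$\frac{\partial\Delta}{\partial b_i}=\sum_{l>i}b_l^2+3b_i^2+2b_i\sum_{l<i}b_l\le3b_i\|w\|_1 .$$
So $\tau\Delta(\tilde w)=\tau\Delta(w)+o(1)$.

It is therefore enough to prove (3.6) for $z$ in a $(1/t)$-net of the ball of radius $3C$ in $V$, and for $w\in\Lambda$. Here $\Lambda$ is the set of lattice vectors supported on $S^c$ with $\|w\|\le2C$ and $\|w\|_1\le2C\sqrt s$.

Let $N=\lceil2Cst\rceil$. A vector in $\Lambda$ has at most $N$ nonzero entries, and at most $\binom pi2^i\binom Ni$ vectors have exactly $i$. Also
$$\log\binom pi\le \frac{it^2}2+i\log\frac{es}i\le \frac{it^2}2+s.$$
So the number of pairs $(z,w)$ with $i$ nonzero entries is at most $\exp(it^2/2+B)$, where $N\le B=O(st\log t)=o(n)$.

*Step 3: partial sums.* For such a pair, list the support as $j_1,\dots,j_i$ in decreasing order of $b_l=|w_{j_l}|$, breaking ties by index. Put $r_0=z$ and $r_l=r_{l-1}-w_{j_l}G_{j_l}$. Let $\nu_l=r_l/\|r_l\|$, or a fixed unit vector if $r_l=0$. The variables
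$$\xi_l=\operatorname{sign}(w_{j_l})\langle\nu_{l-1},G_{j_l}\rangle$$
are i.i.d. $N(0,1/n)$, because each column is independent of the preceding residuals. Thus $E\exp\{(1-1/t)\,n\sum_l\xi_l^2/2\}=t^{i/2}$. By Markov's inequality, outside an event of probability at most $Ne^{-B}$, all pairs satisfy
$$(1-1/t)\,n\sum_{l\le i}\xi_l^2\le i(t^2+\log t)+4B .$$
Every initial segment of a vector in $\Lambda$ is itself in $\Lambda$. Hence there are deterministic $\bar\tau\sim\tau$ and $\eta\to0$ such that, for all pairs and all $l$,
$$\xi_1^2+\dots+\xi_l^2\le l\bar\tau^2+\eta. \tag{3.7}$$

Split $\xi_l^2=\zeta_l^2+\omega_l^2$ with $\zeta_l,\omega_l\ge0$, so that $\sum_{l'\le l}\omega_{l'}^2=\min(\eta,\sum_{l'\le l}\xi_{l'}^2)$. Then $\sum_{l'\le l}\zeta_{l'}^2\le l\bar\tau^2$. Since the $b_l$ decrease, summation by parts and Cauchy–Schwarz give
$$\sum_lb_l\zeta_l^2\le\bar\tau^2\|w\|_1,\qquad \sum_lb_l\omega_l\le2C\sqrt\eta,\qquad \sum_lb_l^2|\xi_l|\le\sqrt{\bar\tau^2+\eta}\,\|w\|^2. \tag{3.8}$$

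*Step 4: telescoping.* We may assume $w\ne0$. Let $\pi_l\ge\|G_{j_l}\|-|\xi_l|$ be the length of the component of $G_{j_l}$ orthogonal to $\nu_{l-1}$. Then
$$\|r_l\|^2=(\|r_{l-1}\|-b_l\xi_l)^2+b_l^2\pi_l^2.$$
With $q_l^2=\|z\|^2+b_1^2+\dots+b_l^2$, Cauchy–Schwarz in the plane gives
$$q_l\|r_l\|\ge q_{l-1}(\|r_{l-1}\|-b_l\xi_l)+b_l^2\pi_l .$$
Sum over $l$, divide by $q$, and use $|\xi_l|\le\zeta_l+\omega_l$ and (3.8):
$$\|z-Gw\|\ge q-\sum_lb_l\frac{q_{l-1}}q\zeta_l-o(1).$$
Finally, $q_{l-1}^2=q^2-\sum_{l'\ge l}b_{l'}^2$, so
$$\sum_lb_l\frac{q_{l-1}}q\zeta_l\le\sum_lb_l\Big(\frac{\bar\tau q_{l-1}^2}{2q^2}+\frac{\zeta_l^2}{2\bar\tau}\Big)\le\bar\tau\|w\|_1-\frac{\bar\tau\Delta(w)}{2q^2}.$$
Since $2q^2\le26C^2$, this proves (3.6). ∎

### 3.3 Proof of Theorem 6

For the upper bound, we put the unused Euclidean length on the single feature $j_0$, and spend the unused $\ell_1$ budget as in Theorem 4. Constants may depend on $\varepsilon_0$ and $\gamma$.

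Let $v$ attain $\Phi^*$. Since $\Phi^*\le\psi_k(0)=O(k)$, we have $\|v\|_1=O(\sqrt s)$. Fix $\varepsilon\in(0,1)$, and choose $r_\pm\in[0,2]$ so that
$$\beta_\pm=k\{(1-\varepsilon)v_S+r_\pm e_{j_0}\}$$
has length $(1\pm\varepsilon)k$. Eventually $\|\beta_\pm\|_1\le(1-\varepsilon)R+2k\le R$. By (3.1) and (3.2),
$$Q(\beta_\pm)\le\Phi^*+O(k\sqrt\varepsilon)+k\,o(1).$$

Take $d_\pm$ from Theorem 4 with $Ad_\pm=\bar y-A\beta_\pm$, and consider the paths $\beta_\pm+\alpha d_\pm$, $0\le\alpha\le1$. Along them the loss is $(1-\alpha)L(\beta_\pm)$, and the length changes by $k\,o(1)$. Moreover, $Q$ stays below a number
$$\Phi'=\Phi^*+O(k\sqrt\varepsilon)+k\,o(1).$$
Stop each path at $\alpha=1$, or earlier if the $\ell_1$ norm reaches $R$. Both endpoints belong to the convex set
$$\{\beta:\ \|\beta\|_1\le R,\ \ L(\beta)\le(\Phi'-\tau R)_+,\ \ Q(\beta)\le\Phi'\}.$$
One endpoint is inside the sphere of radius $k$ and the other is outside, so this set meets the sphere. Therefore
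$$L(\hat\beta)\le(\Phi'-\tau R)_+,\qquad Q(\hat\beta)\le\Phi'. \tag{3.9}$$
The second inequality follows from the first when $\Phi'>\tau R$, and from the tie-breaking rule otherwise. Letting $\varepsilon\to0$ slowly, we may take $\Phi'=\Phi^*+k\,o(1)$.

In particular $\|\hat u\|_1=O(\sqrt s)$, so (3.1) gives $\langle\hat u_S,\beta^*\rangle=\hat m+o(1)$. Theorem 5 with $c=1/k$ now yields
$$Q(\hat\beta)\ge\Phi(\hat u_S)+k\kappa\tau\Delta(\hat u_{S^c})-k\,o(1).$$
Since $\Phi(\hat u_S)\ge\Phi^*$, comparison with (3.9) proves the claims about $\Phi$ and $\Delta$, and shows that $Q(\hat\beta)=\Phi^*+k\,o(1)$. The formula for $\tau\|\hat\beta\|_1=Q(\hat\beta)-L(\hat\beta)$ then follows from (3.9) and $\|\hat\beta\|_1\le R$. ∎

### 3.4 Proof of Theorem 7

Here $S$ is the support, so $A_{S^c}$ is independent of $y$. For integers $1\le a\le\sqrt p$, let $W_a$ be the set of vectors supported on $S^c$ with $\|w\|\le1$ and $\|w\|_1\le a$. It is the convex hull of its unit vectors. Put $H_a(\nu)=\max_{w\in W_a}\langle\nu,Aw\rangle$.

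We use the following inequality of Gordon (1985). If $T$ and $W$ are compact subsets of unit spheres, $G$ is a standard Gaussian matrix, and $g,h$ are standard Gaussian vectors, then
$$E\min_{\nu\in T}\max_{w\in W}\langle\nu,Gw\rangle\ge E\max_{w\in W}\langle h,w\rangle-E\max_{\nu\in T}\langle g,\nu\rangle .$$
Condition on $y$, and take $T_\delta=\{\nu:\|\nu\|=1,\ \|\nu-\bar y\|\le\delta\}$. The last expectation is then at most $\delta\sqrt n$. Both $\min_{T_\delta}H_a$ and $H_a(\bar y)$ are $n^{-1/2}$-Lipschitz functions of $X_{S^c}$. Gaussian concentration and $\log p=o(n)$ give, for each fixed $\delta\in(0,2]$,
$$\min_{\nu\in T_\delta}H_a(\nu)\ge H_a(\bar y)-\delta-o(1)\qquad\text{uniformly in }a. \tag{3.10}$$

Set $\delta=\min\{1,(\gamma-\lambda)\varepsilon/5\}$ and $k_0=\delta^2/10$. Suppose that $|\hat m|>\varepsilon$ for some $k\le k_0$ and $R\ge k$. Write $\hat u=\hat\beta/k$ and $a=\lfloor\|\hat u\|_1\rfloor-3$. We have $\|\hat u_S\|_1\ge|\hat m|\sqrt s$ and $\|\hat u_{S^c}\|\le\sqrt{1-\varepsilon^2}$.

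Theorem 4 supplies $d$, supported on $S^c$, with
$$\|d\|_1\le|\hat m|\sqrt s-4,\qquad \|d\|=o(1),\qquad Ad=(\gamma|\hat m|-o(1))\,\bar y .$$
Then $\hat u_{S^c}+d\in W_a$. By (3.2), $\langle\bar y,A\hat u_S\rangle=\lambda\hat m+o(1)$. Hence $H_a(\bar y)\ge\langle\bar y,A\hat u\rangle+5\delta-o(1)$, and
$$L(\hat\beta)\ge1-k\langle\bar y,A\hat u\rangle\ge1-kH_a(\bar y)+k(5\delta-o(1)). \tag{3.11}$$

For $r\in\{0,2\}$, the dual formula for the distance to a convex set gives
$$\min_{w\in W_a}L\big(k(w+re_{j_0})\big)=\Big[\max_{\|\nu\|=1}\big\{\langle\nu,\bar y\rangle-kr\langle\nu,A_{j_0}\rangle-kH_a(\nu)\big\}\Big]_+ .$$
For $\nu\in T_\delta$, (3.2) and (3.10) bound the expression in braces by
$$1-kH_a(\bar y)+k(3\delta+o(1)).$$
For the other $\nu$, we apply (3.10) to the whole sphere $T_2$ and obtain the bound
$$1-\delta^2/2-kH_a(\bar y)+k(4+o(1))\le1-kH_a(\bar y).$$
By (3.11), both minima are at most $(L(\hat\beta)-k\delta)_+$.

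The minimizing vector has length at most $k$ when $r=0$, and at least $k$ when $r=2$. So the segment between the two contains a point of length $k$. By convexity, this point has loss at most $(L(\hat\beta)-k\delta)_+$ and $\ell_1$ norm at most $k(a+2)<\|\hat\beta\|_1$. This contradicts optimality if $L(\hat\beta)>0$, and the tie-breaking rule if $L(\hat\beta)=0$. None of the error terms depends on $R$ or $k$, so the conclusion is uniform. ∎

## 4 Numerical illustration

The table gives the critical value of $n/(s\log(p/s))$ for three links. The entries are evaluated from Theorems 1 and 2 and are not simulated. The error terms in our proofs decay slowly in $p/s$, so the entries should be read as limits.

| Labels | $\lambda$ | $k=1$ | Vanilla Lasso | $k=\lambda$ | $k=k_*$ | Value of $k_*$ |
|---|---|---|---|---|---|---|
| Noiseless signs | 0.798 | 3.30 | 3.14 | 2.78 | **2.52** | 0.498 |
| Signs with 10% flips | 0.638 | 6.29 | 4.91 | 4.70 | **4.34** | 0.361 |
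| Probit, unit noise | 0.564 | 8.66 | 6.28 | 6.12 | **5.74** | 0.309 |

For example, take noiseless labels, a flat signal and $n=3s\log(p/s)$. The unit sphere and every point of the vanilla Lasso path are asymptotically no better than guessing. The radii $\lambda$ and $k_*$ recover the direction.

## 5 Conclusions

The radius of the sphere determines a sharp sample threshold. An uninformative vanilla Lasso solution can shrink to zero length. On the sphere it must keep its length, which it places on a few features, and this raises its loss. The best radius uses this effect to multiply the vanilla threshold by $(1+\sqrt{1-\lambda^2})/2$.

Our results concern global minimizers, and we give no polynomial-time algorithm for (2.1). The optimality is within the family described in Remark 3. Methods that use both the link and the exact signal values can need fewer samples (Niles-Weed and Zadik, 2021).

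## References

- Chatterjee, S. (2017). A note about the uniform distribution on the intersection of a simplex and a sphere. *J. Topol. Anal.* 9.
- Derrida, B. (1985). A generalization of the random energy model which includes correlations between energies. *J. Physique Lett.* 46.
- Gamarnik, D. and Zadik, I. (2017). High-dimensional regression with binary coefficients. Estimating squared error and a phase transition. arXiv:1701.04455.
- Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50.
- Liu, J. and Jia, J. (2015). Vanilla Lasso for sparse classification under single index models. arXiv:1512.00133.
- Neykov, M., Liu, J. S. and Cai, T. (2016). L1-regularized least squares for support recovery of high dimensional single index models with Gaussian designs. arXiv:1511.08102.
- Niles-Weed, J. and Zadik, I. (2021). It was "all" for "nothing": sharp phase transitions for noiseless discrete channels. arXiv:2102.12422.
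- Plan, Y. and Vershynin, R. (2013). Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. *IEEE Trans. Inform. Theory* 59.
- Plan, Y. and Vershynin, R. (2016). The generalized Lasso with non-linear observations. *IEEE Trans. Inform. Theory* 62.
- Thrampoulidis, C., Abbasi, E. and Hassibi, B. (2015). Lasso with non-linear measurements is equivalent to one with linear measurements. *NeurIPS*.
- Vilucchio, M., Dandi, Y., Pirio Rossignol, M., Gerbelot, C. and Krzakala, F. (2025). Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula. arXiv:2502.20003.
- Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* 55.
- Wang, G., Donhauser, K. and Yang, F. (2022). Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. arXiv:2111.05987.
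- Wojtaszczyk, P. (2010). Stability and instance optimality for Gaussian measurements in compressed sensing. *Found. Comput. Math.* 10.
- Xu, Y., Narayan, A., Tran, H. and Webster, C. G. (2021). Analysis of the ratio of $\ell_1$ and $\ell_2$ norms in compressed sensing. arXiv:2004.05873.
- Zhou, L., Sutherland, D. J. and Srebro, N. (2020). On uniform convergence and low-norm interpolation learning. *NeurIPS*.
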